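# Approximate Saddle-Points of Linear Programs and Extensive Games in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider a linear program of size $Z$, with coefficients of arbitrary signs and known bounds $0\le x\le u$. We either prove it infeasible or compute an approximate solution $x$ with certifying multipliers. The error in each constraint, and in the maximand, is at most $\varepsilon$ times the gross size of its own terms at $x$, plus $\delta$ times their gross size at $u$. The number of operations on real numbers is $Z\varepsilon^{-2}$ times a power of $\log(Z/\varepsilon\delta)$. Guarantees of this kind were known for packing and covering programs, in which no constraint mixes signs.

The method is a decentralized process that uses the power-law prices of Arrow and Hurwicz. For acyclic production programs it gives exactly feasible, $(1-\varepsilon)$-optimal plans, at a cost nearly linear in the size and polynomial in the number of stages. It solves two-person zero-sum extensive games with perfect recall, of any depth, to within $\varepsilon$ times the range of the payoffs, at a cost nearly linear in the size of the tree. For bounded additive economies with bounded elasticities, increasing returns allowed, it leads from a feasible starting point to an approximate Kuhn–Tucker point.

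## I. Introduction

**I.1.** The linear programming problem

$$
\text{maximize } c\cdot x\quad\text{subject to}\quad Gx\le b,\quad 0\le x\le u \tag{1}
$$

is equivalent [2] to finding a saddle-point, over $0\le x\le u$ and $y\ge0$, of

$$
\phi(x,y)=c\cdot x+y\cdot(b-Gx).
$$

In Koopmans' allocation game [3], each activity level $x_n$ is controlled by a manager and each commodity price $y_m$ by a custodian. Arrow and Hurwicz [1] wanted such a system to find the optimum by itself. They met two obstacles: in the linear case the gradient process oscillates, and under increasing returns there may be no saddle-point. Their remedy for both was to replace a constraint $h_m(x)\le1$ by $h_m(x)^{1+\eta}\le1$, which makes the unit price of a commodity proportional to $h_m(x)^\eta$.

Their results are local and do not estimate how much calculation is needed. Yet the case for decentralization rests on that amount. We ask whether a price system can come close to the optimum while the work done for each trading relation remains almost independent of the size of the economy.

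**I.2. Earlier results.** Let $Z$ be the number of variables, constraints and nonzero coefficients. We call a cost *nearly linear* if it is $Z$ times powers of $\log Z$ and $1/\varepsilon$. Write $|G|$ for the matrix of absolute values. Three groups of results bear on the question.

A. *Arbitrary signs.* Multiplicative-weight and gradient methods [4], notably Sherman's [5], find in nearly linear time a point with $Gx\le b+\varepsilon|G|u$. The error is measured against the largest flows that the bounds $u$ permit. The actual flows $|G|x$ may be smaller by a power of $Z$ or more, and reducing $\varepsilon$ by this ratio destroys the nearly linear bound. Interior-point methods [6] depend only logarithmically on the accuracy, but their known bounds for general sparse programs are far from linear.

B. *One sign in each row.* For packing and covering programs the error can be made relative to the right-hand side in nearly linear time. This line of work began with Luby and Nisan [7]. Young [8, 9] treated systems containing both kinds of row, at cost $O(Z\varepsilon^{-2}\log Z)$. For pure packing and pure covering the dependence on $\varepsilon$ has been improved [10]; see [11] for a recent account. A few other special families, such as facility location [9], have been handled separately. The sign restriction excludes every commodity that is both produced and used.

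C. *Games in extensive form.* A zero-sum game with perfect recall is a linear program whose size is linear in the size of the tree [12]. Its rows mix signs. Regret minimization [13] and smoothing methods [14, 15] traverse the tree repeatedly, and their worst-case bounds on the number of traversals grow as a power of its size. Polylogarithmic parallel time is known for special classes, such as games in which one player finishes moving before the other begins [16].

**I.3. The present results.** Theorem 1 removes the sign restriction of (B). For any feasible problem (1) it gives a point with

$$
Gx\le b+|G|(\varepsilon x+\delta u),\qquad c\cdot x\ge \text{optimum}-|c|\cdot(\varepsilon x+\delta u),
$$

in $O(Z\varepsilon^{-2}\log^3(Z/\varepsilon\delta))$ operations. The term containing $u$, which is the whole error in (A), can now be reduced at logarithmic cost. The other term amounts to changing each coefficient by the fraction $\varepsilon$ of itself, the measure of error introduced by Oettli and Prager [17].

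Theorem 2 obtains exact feasibility and a fraction $1-\varepsilon$ of the optimum for production in $K$ stages, in $O(ZK^4\varepsilon^{-2}\log^3(Z/\varepsilon))$ operations, whatever the magnitudes of the coefficients.

Theorem 3 finds $\varepsilon$-optimal strategies in any two-person zero-sum game with perfect recall, $Z$ nodes and payoffs in $[0,1]$, in $O(Z\varepsilon^{-2}\log^7(Z/\varepsilon))$ operations. The depth of the game is unrestricted.

To our knowledge, no bounds nearly linear in $Z$ were known for these three problems. Theorem 4 extends the process to increasing returns, where we obtain only approximate first-order conditions.

**I.4. Sources of the method.** From Young [8, 9] we take the plan of raising one variable at a time when a ratio of marginal quantities is favorable, and of updating weights only after they have changed appreciably. Similar accounting underlies value iteration for energy games [18]. The price formula comes from [1].

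The new step is to apply that formula to the ratio of *gross demand to gross supply*. The net demand for an intermediate commodity may rise and fall many times. In an expanding economy, however, its gross demand and gross supply only rise. A power of their ratio therefore has small total logarithmic variation. It is also, nearly enough, the derivative of a single potential with respect to both demand and supply.

## II. A Process of Expansion

**II.1.** The process is defined in II.3 for nonlinear technologies, since its three basic properties do not depend on convexity. The linear case is treated in II.4–II.6 and increasing returns in II.7.

### II.2. Notation

**II.2.1. Conventions.** Vector inequalities hold componentwise. We write $G=G^+-G^-$ and $|G|=G^++G^-$. An *operation* is a memory access, or an arithmetic operation, comparison, exponential or logarithm on real numbers. For nonlinear technologies, evaluating a given function or its derivative also counts as one operation. All algorithms are deterministic, and constants in $O(\cdot)$ are absolute.

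**II.2.2. Economies.** Fix $\kappa\ge1$. A continuously differentiable function $\omega$ on $(0,\infty)$ is *$\kappa$-moderate* if $\omega>0$, $\omega'>0$, and both $\log\omega(t)$ and $\log(t\omega'(t))$ are $\kappa$-Lipschitz functions of $\log t$. Positive multiples of $t$ are 1-moderate. Positive combinations of powers $t^a$ with $0<a\le\kappa$ are $\kappa$-moderate, and the S-shaped function $t^2/(1+t^2)$ is 2-moderate.

An *economy* has activities $n=1,\dots,N$ and commodities $m=1,\dots,M$. Its maximand, gross demands and gross supplies are

$$
f(x)=\sum_n f_n(x_n),\qquad D_m(x)=\sum_n d_{mn}(x_n),\qquad S_m(x)=\xi_m+\sum_n s_{mn}(x_n).
$$

Here $\xi_m\ge0$, and each $f_n,d_{mn},s_{mn}$ is zero or $\kappa$-moderate. A starting point $x^0>0$ is given, with $D(x^0)\le S(x^0)$ and $S(x^0)>0$. The size $Z$ is $M+N$ plus the number of nonzero functions.

At prices $y$, the marginal revenue and cost of a proportional increase in activity $n$ are

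$$
R_n(x,y)=x_n\Big[f_n'(x_n)+\sum_m y_ms_{mn}'(x_n)\Big],\qquad C_n(x,y)=x_n\sum_m y_md_{mn}'(x_n).
$$

While running the process, we choose units so that $S_m(x^0)=1$ for every $m$, and $f(x^0)=M$ unless $f\equiv0$. Prices are converted back to the original units at the end.

### II.3. The process

**II.3.1. Definition.** Given $0<\tau\le1/30$ and $L\ge1$, put

$$
\Lambda=e^{\kappa(L+1)},\qquad \eta=\frac2\tau\log\frac{6M\Lambda}{\tau},\qquad \alpha=\frac{\tau}{\kappa\eta},\qquad H=\frac{L+1}{\alpha}.
$$

Then $\eta\ge1/\tau$ and $\kappa\alpha\le\tau$. Multiplying $e^{\tau\eta/2}=6M\Lambda/\tau$ by $e^{\tau\eta/2}\ge\tau(1+\eta)/2$ gives

$$
e^{\tau\eta}\ge3M\Lambda(1+\eta). \tag{2}
$$

The *current price* of commodity $m$ is

$$
p_m(x)=h_m(x)^\eta,\qquad h_m(x)=\max\{D_m(x)/S_m(x),\,e^{-\tau}\}. \tag{3}
$$

Managers see only *posted prices* $y$. Initially $x=x^0$ and $y=p(x^0)$. There are two rules.

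*Expansion.* Manager $n$ is *profitable* if $R_n(x,y)>e^{8\tau}C_n(x,y)$. Choose any profitable manager and multiply $x_n$ by $e^\alpha$.

*Posting.* After each change in $x$, every custodian with $|\log(p_m(x)/y_m)|>\tau$ sets $y_m=p_m(x)$.

The process is *at rest* if no manager is profitable. It *overflows*, and halts, as soon as $x_n>e^Lx_n^0$ for some $n$.

In II.7 only, we also allow a *contraction*, which multiplies every $x_n$ exceeding $x_n^0$ by $e^{-\alpha}$.

Every level has the form $e^{j\alpha}x_n^0$ with $j$ a nonnegative integer. Hence $x$ stays in the box

$$
\Omega=\{x:\ x^0\le x\le e^{L+1}x^0\},
$$

on which $1\le S_m\le\Lambda$ and $f\le M\Lambda$.

**II.3.2. The potential.** For $D\ge0$, $S>0$ and $h=\max\{D/S,e^{-\tau}\}$, define

$$
\Psi(D,S)=h^\eta\Big(D-\frac{\eta}{1+\eta}\,hS\Big).
$$

Where $D/S\ge e^{-\tau}$, this equals $Sh^{1+\eta}/(1+\eta)$. Elsewhere it is linear. Thus $\Psi$ is continuously differentiable, and

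$$
\frac{\partial\Psi}{\partial D}=h^\eta,\qquad \frac{\partial\Psi}{\partial S}=-\frac{\eta h}{1+\eta}\,h^\eta,\qquad \Psi\ge-e^{-\tau\eta}S. \tag{4}
$$

Put

$$
F(x)=f(x)-\sum_m\Psi(D_m(x),S_m(x)).
$$

Since $\eta h/(1+\eta)\ge e^{-2\tau}$, we have

$$
x_n\frac{\partial F}{\partial x_n}\ge e^{-2\tau}R_n(x,p(x))-C_n(x,p(x)). \tag{5}
$$

At points where every $h_m\le e^{2\tau}$, we also have

$$
x_n\frac{\partial F}{\partial x_n}\le e^{2\tau}R_n(x,p(x))-C_n(x,p(x)). \tag{6}
$$

**II.3.3. Lemma 1.** *Let an expansion or contraction start from $(x,y)$, and let $\tilde x$ be any point along it. Then $h_m(\tilde x)$ is within a factor $e^\tau$ of $h_m(x)$. The quantities $R_n(\tilde x,p(\tilde x))$ and $C_n(\tilde x,p(\tilde x))$ are within a factor $e^{3\tau}$ of $R_n(x,y)$ and $C_n(x,y)$, respectively. Every expansion increases $F$.*

*Proof.* During the move, $D_m$ and $S_m$ change in the same direction, each by a factor at most $e^{\kappa\alpha}$. So $h_m$ changes by a factor at most $e^{\kappa\alpha}\le e^\tau$, and $p_m$ by a factor at most $e^{\eta\kappa\alpha}=e^\tau$. By the posting rule, $p_m(\tilde x)$ is within a factor $e^{2\tau}$ of $y_m$. Each coefficient $t\omega'(t)$ changes by a factor at most $e^\tau$. This proves the first two assertions.

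Along an expansion of activity $n$, the right side of (5) is therefore at least $e^{-5\tau}R_n(x,y)-e^{3\tau}C_n(x,y)$. This is positive because the manager is profitable. ∎

**II.3.4. Lemma 2.** *If $x\in\Omega$ and $F(x)\ge F(x^0)$, then $D(x)\le e^\tau S(x)$.*

*Proof.* At $x^0$, each term $\Psi$ is at most $\Psi(1,1)=1/(1+\eta)$. Hence their sum at $x$ is at most $f(x)+M\le2M\Lambda$. By (4), each term is at least $-\Lambda$, so each is at most $3M\Lambda$. If $D_m>e^\tau S_m$, the $m$-th term would exceed $e^{\tau\eta}/(1+\eta)$, contrary to (2). ∎

**II.3.5. Lemma 3.** *In a run containing $J$ contractions, each manager expands at most $H+J$ times, and each custodian changes the posted price at most $2(H+2J)$ times. The run takes $O(Z(H+J))$ operations.*

*Proof.* The first assertion follows from $x\in\Omega$.

If $D_m\equiv0$, then $p_m$ is constant. Otherwise, $\log D_m$ has net increase at most $\kappa(L+1)=\kappa\alpha H$. It decreases only at contractions, by at most $\kappa\alpha$ each time. Its total variation is therefore at most $\kappa\alpha(H+2J)$. The same holds for $\log S_m$. By (3), the total variation of $\log p_m$ is at most

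$$
2\eta\kappa\alpha(H+2J)=2\tau(H+2J).
$$

Between successive postings it varies by more than $\tau$. This proves the second assertion.

Store the numbers $D_m,S_m,R_n,C_n$ and a doubly linked list of profitable managers. An expansion of activity $n$ requires updating and testing the commodities in which it deals, and recomputing $R_n$ and $C_n$. A posting for commodity $m$ requires updating the corresponding terms of $R_n$ and $C_n$, and retesting profitability, for the managers who deal in $m$. Each event thus costs a constant times the number of trading relations of the agent concerned. A contraction costs $O(Z)$. Summing over agents gives the bound. ∎

In particular, without contractions the process comes to rest or overflows within $O(ZH)$ operations.

### II.4. Linear programs with arbitrary signs

Let $G$ be a real $M\times N$ matrix, and let $Z$ be $M+N$ plus its number of nonzero entries. Let $u>0$ and $0<\varepsilon,\delta\le1/2$, and put $\ell=\log(Z/\varepsilon\delta)$. An equation may be entered as two inequalities.

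A *certificate of infeasibility* is a vector $y\ge0$ such that $y\cdot(b-Gx)<0$ whenever $0\le x\le u$.

**II.4.1. Lemma 4.** *In $O(Z\varepsilon^{-2}\ell^2)$ operations one can find either a certificate of infeasibility or a point $0\le x\le u$ with*

$$
Gx\le b+|G|(\varepsilon x+\delta u). \tag{7}
$$

*Proof.* Rescale the variables so that every $u_n=1$, and let $\gamma_m=\sum_n|G_{mn}|$. If some $b_m<-\gamma_m$, the $m$-th unit vector is a certificate. Rows with $b_m\ge\gamma_m$ always hold; discard them and give them multiplier zero. Rescale the remaining rows so that $\gamma_m=1$. Then $|b_m|\le1$.

Introduce a further variable $z_0$, and write the homogeneous system

$$
\sum_{n\ge1}G_{mn}z_n-b_mz_0\le0\quad(\text{all remaining }m),\qquad z_n-z_0\le0\quad(n\ge1)
$$

as $Ez\le0$. Each row of $E$ has absolute sum at most 2. Consider the economy with $\kappa=1$ and

$$
f=0,\qquad D(z)=E^+z,\qquad S(z)=2\cdot\mathbf 1+e^{9\tau}E^-z,\qquad z^0=\mathbf 1.
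$$

Its starting point is feasible. Run the process without contractions, with $\tau=\varepsilon/30$ and $e^L=8/\delta$. Since $H=O(\varepsilon^{-2}\ell^2)$, Lemma 3 gives the stated cost. There are two cases.

*(a) The process comes to rest.* The posted prices are positive and satisfy $e^{9\tau}(E^-)^{\mathsf T}y\le e^{8\tau}(E^+)^{\mathsf T}y$. Hence

$$
E^{\mathsf T}y\ge(e^\tau-1)(E^-)^{\mathsf T}y\ge0 .
$$

Component 0 is strictly positive, because column 0 of $E$ has negative entries. Thus $y\cdot Ez>0$ for every $z=(1,x)$ with $0\le x\le\mathbf 1$. The rows $z_n-z_0$ make a nonpositive contribution to this sum. The prices of the other rows therefore form a certificate of infeasibility.

*(b) The process overflows.* Let $w=z/\max_n z_n$ and $\beta=e^{10\tau}<1.4$. We have $\max_n z_n>8/\delta$ and $2e^\tau<3$, so Lemmas 1 and 2 give

$$
E^+w\le\beta E^-w+\tfrac38\delta\,\mathbf 1. \tag{8}
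$$

Some component of $w$ equals 1. Consequently $1\le\beta w_0+\tfrac38\delta$: this is immediate if $w_0=1$, and otherwise follows from (8) for a row $z_n-z_0$.

Put $x=(w_1,\dots,w_N)$ and $\tilde z=(1,x)\ge w$. Entries in column 0 of $E$ have absolute value at most 1. Therefore

$$
E^+\tilde z\le\beta E^+w+\tfrac38\delta\,\mathbf 1\le\beta^2E^-\tilde z+\tfrac38(1+\beta)\delta\,\mathbf 1\le(1+\varepsilon)E^-\tilde z+\delta\,\mathbf 1,
$$

where we used $\beta^2=e^{2\varepsilon/3}\le1+\varepsilon$.

If $b_m\le0$, row $m$ of this inequality reads

$$
(G^+x)_m-b_m\le(1+\varepsilon)(G^-x)_m+\delta.
$$

If $b_m>0$, dividing row $m$ by $1+\varepsilon$ gives

$$
(1-\varepsilon)(G^+x)_m\le(G^-x)_m+b_m+\delta.
$$

Since $(|G|u)_m=1$, either inequality implies (7). ∎

**II.4.2. Theorem 1.** *For any real $G,b,c$ and any $u>0$, one can find in*

$$
O\big(Z\varepsilon^{-2}\ell^2\log(\ell/\varepsilon)\big)
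$$

*operations either a certificate that (1) is infeasible, or vectors $0\le x\le u$ and $y\ge0$ satisfying (7) and*

$$
\phi(\tilde x,y)\le c\cdot x+|c|\cdot(\varepsilon x+\delta u)\qquad\text{for all }0\le\tilde x\le u. \tag{9}
$$

*In particular, if (1) is feasible with maximum $v$, then $c\cdot x\ge v-|c|\cdot(\varepsilon x+\delta u)$.*

*Proof.* Use Lemma 4 throughout with tolerances $\varepsilon_1=\varepsilon/3$ and $\delta_1=\delta/3$. First apply it to the constraints alone, and stop if it returns a certificate. Let $\Gamma=|c|\cdot u$. If $\Gamma=0$, take the point returned and $y=0$. Assume now that $\Gamma>0$.

Call a number $\lambda$ *attained* if we have a point $x$ in the box that satisfies (7) and

$$
\lambda\le q(x):=c\cdot x+|c|\cdot(\varepsilon_1x+\delta_1u).
$$

Call $\lambda$ a *bound* if we have $y\ge0$ with $\phi(\cdot,y)\le\lambda$ on the box. Initially $-\Gamma$ is attained, and $\Gamma$ is a bound with $y=0$.

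To test $\lambda$, add the row $-c\cdot x\le-\lambda$ and apply Lemma 4. If it returns a point, $\lambda$ is attained. Otherwise it returns $(y,y_0)\ge0$ with

$$
y\cdot(b-G\tilde x)+y_0(c\cdot\tilde x-\lambda)<0
$$

throughout the box. If $y_0=0$, this certifies that (1) is infeasible. If $y_0>0$, the vector $y/y_0$ shows that $\lambda$ is a bound.

Take the grid of numbers $\pm\Gamma(1+\varepsilon_1)^{-j}$, with $j$ running from 0 to the first index at which $(1+\varepsilon_1)^{-j}\le\delta_1/2$. It has $O(\ell/\varepsilon)$ points. After $O(\log(\ell/\varepsilon))$ tests, bisection gives consecutive grid points $\lambda<\lambda^+$ such that $\lambda$ is attained, by $x$ say, and $\lambda^+$ is a bound.

The function $t+\varepsilon_1|t|$ is increasing, and $|q(x)|\le2|c|\cdot x+\delta_1\Gamma$. Thus

$$
\lambda^+\le\lambda+\varepsilon_1|\lambda|+\delta_1\Gamma\le q(x)+\varepsilon_1|q(x)|+\delta_1\Gamma\le c\cdot x+3\varepsilon_1|c|\cdot x+3\delta_1\Gamma .
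$$

This proves (9). Taking an optimal $\tilde x$ in (9) gives the last assertion. ∎

**II.4.3. Circular production.** A *production program* is a problem

$$
\text{maximize }c\cdot x\quad\text{subject to}\quad Ax\le b+Bx,\quad x\ge0, \tag{10}
$$

where the inputs $A$, outputs $B$, endowments $b$ and values $c$ are nonnegative. Its size $Z$ counts the nonzero entries of both matrices. Joint products and cycles are permitted.

**Corollary.** *Add bounds $x\le u$, with $u>0$, to (10). Suppose that $b>0$ and $(A+B)u\le Wb$, where $W\ge1$. Let $v_\varepsilon$ be the maximum when $B$ is replaced by $(1-\varepsilon)B$. Then an exactly feasible plan for the original program, of value at least $(1-\varepsilon)v_\varepsilon$, can be found in $O(Z\varepsilon^{-2}\log^3(ZW/\varepsilon))$ operations.*

*Proof.* Apply Theorem 1 to $G=A-(1-\varepsilon)B$, with tolerances $\varepsilon_1=\varepsilon/4$ and $\delta=\varepsilon_1/W$. Put $\lambda=(1+\varepsilon_1)/(1-\varepsilon_1)$. By (7),

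$$
Ax\le\lambda\big(b+(1-\varepsilon)Bx\big)\le\lambda b+Bx,
$$

so $x/\lambda$ is feasible. The plan $u/W$ is feasible with the reduced outputs, so $\delta c\cdot u\le\varepsilon_1v_\varepsilon$. Hence $c\cdot x/\lambda\ge\lambda^{-2}v_\varepsilon\ge(1-\varepsilon)v_\varepsilon$. ∎

### II.5. Production in stages

**II.5.1. Definition.** Program (10) has *$K$ stages*, where $K\le N$, if every activity has a nonzero input and we are given labels $k(n)\in\{1,\dots,K\}$ such that

$$
k(n)<k(n')\qquad\text{whenever }B_{mn}>0\text{ and }A_{mn'}>0\text{ for some }m.
$$

Endowments may be zero, and no upper bounds need be supplied.

**II.5.2. Theorem 2.** *Let (10) have $K$ stages and maximum $v$, and let $0<\varepsilon\le1/2$. An exactly feasible plan of value at least $(1-\varepsilon)v$ can be found in*

$$
O\big(ZK^4\varepsilon^{-2}\log^3(Z/\varepsilon)\big)
$$

*operations.*

*Proof.* *(a) Bounds.* In order of the stages, compute

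$$
\sigma_m=b_m+\sum_nB_{mn}u_n,\qquad u_n=\min\{\sigma_m/A_{mn}:A_{mn}>0\}.
$$

This takes $O(Z)$ operations. By induction on the stage, every feasible $x$ satisfies $x\le u$. Delete activities with $u_n=0$, and then commodities with no user. If no activity remains, return zero. Otherwise,

$$
Au\le N\sigma,\qquad (A+B)u\le2N\sigma.
$$

*(b) Scaling by stages.* For $\lambda\ge1$, write $(T_\lambda x)_n=\lambda^{-k(n)}x_n$. Let $k_m$ be the earliest stage that uses commodity $m$. Its producers have stage at most $k_m-1$, so for $x\ge0$,

$$
(AT_\lambda x)_m\le\lambda^{-k_m}(Ax)_m,\qquad (b+BT_\lambda x)_m\ge\lambda^{1-k_m}(b+Bx)_m. \tag{11}
$$

For $\hat x=T_{2N}u$, these inequalities give

$$
b+B\hat x-A\hat x\ge N(2N)^{-K}\sigma. \tag{12}
$$

In particular, $\hat x$ is feasible and $v\ge(2N)^{-K}c\cdot u$.

*(c) Solution and repair.* Apply Theorem 1 to $G=A-B$, with tolerances

$$
\varepsilon_1=\frac{\varepsilon}{8K},\qquad \delta=\frac\varepsilon8(2N)^{-K}.
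$$

The program is feasible, so we obtain a point $x$. With $\lambda=(1+\varepsilon_1)/(1-\varepsilon_1)$, it satisfies

$$
Ax\le\lambda(b+Bx+2N\delta\sigma),\qquad (1+\varepsilon_1)\,c\cdot x\ge(1-\varepsilon/8)v.
$$

By (11), the plan $T_\lambda x$ violates the constraints by at most $2N\delta\sigma$. By (12), the mixture

$$
\bar x=(1-\varepsilon/4)\,T_\lambda x+(\varepsilon/4)\,\hat x
$$

is exactly feasible. Since $\lambda^{-K}\ge1-2K\varepsilon_1=1-\varepsilon/4$,

$$
c\cdot\bar x\ge(1-\varepsilon/4)^2(1-\varepsilon/8)^2v\ge(1-\varepsilon)v.
$$

In this application $\ell=O(K\log(Z/\varepsilon))$ and $\log(\ell/\varepsilon_1)=O(\log(Z/\varepsilon))$, which gives the stated cost. ∎

### II.6. Games in extensive form

**II.6.1. The sequence form.** We recall the following facts from [12]. Consider a finite two-person zero-sum game with perfect recall, chance moves allowed, and payoffs to the maximizer in $[0,1]$.

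A player's *sequences* are the empty sequence and the pairs $Ia$, where $I$ is one of that player's information sets and $a$ is an action there. Let $\pi(I)$ be the player's sequence leading to $I$. A behavior strategy has a *realization plan* $r$, defined by $r_\emptyset=1$ and $r_{Ia}=r_{\pi(I)}\Pr(a\mid I)$. The two players' plans form polytopes $X_1$ and $X_2$.

The expected payoff is $r^{\mathsf T}Pr'$, for $r\in X_1$ and $r'\in X_2$. The matrix $P$ is nonnegative and has at most one nonzero entry for each terminal node. These data can be constructed in linear time.

Backward induction gives $\max_{r\in X_1}w\cdot r=V_\emptyset(w)$, where

$$
V_i(w)=w_i+\sum_{I:\ \pi(I)=i}\ \max_aV_{Ia}(w). \tag{13}
$$

Write $V=V_\emptyset$. The analogous recursion with minima computes $U(w)=\min_{r'\in X_2}w\cdot r'$. The value of the game is

$$
v=\max_{r\in X_1}U(P^{\mathsf T}r).
$$

**II.6.2. Theorem 3.** *Let such a game be given as a tree with $Z$ nodes, of any depth, and let $0<\varepsilon\le1/2$. In*

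$$
O\big(Z\varepsilon^{-2}\log^7(Z/\varepsilon)\big)
$$

*operations one can find a behavior strategy that guarantees the maximizer at least $(1-\varepsilon)v$, and a behavior strategy for the minimizer that holds the expected payoff to at most $v+\varepsilon$.*

*Proof.* We express the game as a production program of size $O(Z)$ with $O(\log Z)$ stages.

*(a) Shallow circuits.* Recursion (13) is a formula in addition and maximum, with one leaf for each sequence. By the Appendix, $V$ is computed by a circuit $\mathcal C_1$ with $O(Z)$ binary gates of these two kinds and depth $O(\log Z)$. Likewise, $U$ is computed by a circuit $\mathcal C_2$ of additions and minima, with the same bounds.

*(b) The maximizer's activities.* We run $\mathcal C_1$ backwards, following the correspondence between dynamic programs and linear programs in [19]. Introduce a commodity for each node of $\mathcal C_1$. The only endowment is one unit of the output node.

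- For a gate $g=g'+g''$, one activity turns a unit of $g$ into a unit of $g'$ together with a unit of $g''$.
- For a gate $g=\max(g',g'')$, one activity turns a unit of $g$ into a unit of $g'$, and another turns it into a unit of $g''$.
- For an input node $i$, an activity with level $r_i$ uses one unit of $i$ per unit of level.

Let $X$ be the set of attainable vectors $r$. We claim that

$$
X=\{r\ge0:\ r\le r^*\text{ for some }r^*\in X_1\}. \tag{14}
$$

For $w\ge0$, price each commodity at the value its node takes on input $w$. No gate activity makes a profit. Summing the constraints with these prices gives $w\cdot r\le V(w)$ on $X$. Equality is attained by working down from the output and passing the whole supply of each gate through an activity that makes no loss.

Both sides of (14) are thus compact convex subsets of the nonnegative orthant, closed under decreasing coordinates, with the same maximum of $w\cdot r$ for every $w\ge0$. Such sets coincide: if a vector $w$ separates a nonnegative point from one of them, so does $w^+$. This proves (14).

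*(c) The minimizer's activities.* Introduce a level $z_g\ge0$ for each node of $\mathcal C_2$, with constraints

$$
\begin{aligned}
z_j&\le(P^{\mathsf T}r)_j &&\text{for an input }j,\\
z_g&\le z_{g'}+z_{g''} &&\text{for }g=g'+g'',\\
z_g&\le z_{g'},\quad z_g\le z_{g''} &&\text{for }g=\min(g',g'').
\end{aligned}
$$

Regard each inequality as a commodity. The maximand is the level of the output node. For fixed $r$, its greatest value is $U(P^{\mathsf T}r)$, which is nondecreasing in $r$. By (14), the whole program has maximum $v$.

Every activity has an input. Order the activities of (b) by decreasing height in $\mathcal C_1$, and place after them those of (c), by increasing height in $\mathcal C_2$. This gives $O(\log Z)$ stages. Theorem 2 now yields, at the stated cost, a vector $r\in X$ with $U(P^{\mathsf T}r)\ge(1-\varepsilon)v$.

*(d) Recovery of a strategy.* Working backwards through the maximizer's sequences, compute

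$$
\mu_i=\max\Big\{r_i,\ \max_{I:\ \pi(I)=i}\sum_a\mu_{Ia}\Big\},
$$

where an empty maximum is zero. If $r\le r^*\in X_1$, induction gives $\mu\le r^*$. Hence $\mu_\emptyset\le1$.

At $I$, choose action $a$ with probability proportional to $\mu_{Ia}$, and choose arbitrarily if these numbers all vanish. Since $\sum_a\mu_{Ia}\le\mu_{\pi(I)}$, forward induction shows that the resulting realization plan is at least $\mu$, and hence at least $r$. It therefore guarantees $(1-\varepsilon)v$.

Finally, exchange the players and replace each payoff $t$ by $1-t$. The same construction holds the original payoff to at most $1-(1-\varepsilon)(1-v)\le v+\varepsilon$. ∎

### II.7. Increasing returns

We return to an economy as in II.2.2, and consider maximizing $f(x)$ subject to $D(x)\le S(x)$ and $x\ge x^0$. No convexity or concavity is assumed.

**Theorem 4.** *Suppose that $f\not\equiv0$. Suppose also that we are given $L\ge1$ such that every $x\ge x^0$ with $D(x)\le2S(x)$ satisfies $x\le e^Lx^0$. For $0<\varepsilon\le1/2$, one can find in*

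$$
O\big(Z\kappa\,\varepsilon^{-3}[\kappa L+\log(M/\varepsilon)]^2\big)
$$

*operations a plan $x\ge x^0$ and prices $y>0$ at which, with $\mathcal N=\{n:x_n>x_n^0\}$,*

$$
D_m\le(1+\varepsilon)S_m\ \text{ for every }m,\qquad R_n\le(1+\varepsilon)C_n\ \text{ for every }n, \tag{15}
$$

$$
\sum_my_m|S_m-D_m|\le\varepsilon(f+y\cdot D),\qquad \sum_{n\in\mathcal N}|R_n-C_n|\le\varepsilon\Big(f+\sum_{n\in\mathcal N}C_n\Big). \tag{16}
$$

*Note.* With $\varepsilon=0$ these are the Kuhn–Tucker conditions. They do not imply a local maximum. The tolerances are relative to gross values, so they say little if degenerate constraints produce very large prices.

*Proof.* Run the process with $\tau=\varepsilon/30$. Whenever it comes to rest, compute

$$
R=\sum_{n\in\mathcal N}R_n(x,y),\qquad C=\sum_{n\in\mathcal N}C_n(x,y).
$$

If $C>e^{8\tau}R+\tau f(x)$, make one contraction and resume. Otherwise stop.

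*(a) Termination.* We show by induction that every move increases $F$. Lemma 1 covers expansions. Before a contraction, Lemma 2 gives $h_m\le e^\tau$, so $h_m\le e^{2\tau}$ along it. By (6) and Lemma 1, the contraction increases $F$ by at least

$$
\alpha(e^{-3\tau}C-e^{5\tau}R)\ge\alpha\tau f(x)/2 .
$$

Thus Lemma 2 applies at every state, and the hypothesis on $L$ excludes overflow.

In our units $f\ge M\ge1$. By (2) and (4),

$$
M/2\le F(x^0)\le F(x)\le f(x)+1\le2f(x)\le2M\Lambda.
$$

Each contraction therefore multiplies $F$ by at least $1+\alpha\tau/4$. There are $O(\log(4\Lambda)/(\alpha\tau))$ contractions, and each test at rest costs $O(Z)$. Lemma 3 gives the stated total.

*(b) The final state.* Lemma 2 and the definition of rest give (15).

If $D_m\ge e^{-\tau}S_m$, then $|S_m-D_m|\le(e^\tau-1)D_m$. Every other commodity has $y_m\le2e^{-\tau\eta}$, so together these contribute at most $2M\Lambda e^{-\tau\eta}\le\tau\le\varepsilon f$. This proves the first part of (16).

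The stopping rule gives $C-R\le8\tau C+\tau f$. At rest, $(R_n-C_n)^+\le10\tau C_n$. Hence

$$
\sum_{n\in\mathcal N}|R_n-C_n|=C-R+2\sum_{n\in\mathcal N}(R_n-C_n)^+\le28\tau C+\tau f,
$$

which proves the second part. Conditions (15) and (16) are unchanged when we return to the original units. ∎

## III. Interpretation of the Process

**III.1. The role of the modified prices.** In [1] the exponent $\eta$ supplies curvature near the optimum, and a separate multiplier sets the level of each price. Here $\eta$ is large enough to do both jobs. A small change in $D_m/S_m$ carries the price through its entire range, and no multiplier has to be adjusted.

The power form also controls the work. With an exponential of net demand, the variation of the logarithm of a price can be proportional to the turnover of the commodity. With (3), it is bounded in terms of the logarithm of the growth in turnover.

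**III.2. Game interpretation.** Theorem 3 solves a game with imperfect information at the cost of reading its tree, multiplied by $\varepsilon^{-2}$ and logarithms. Its many small moves are made in succession, and we claim no comparable bound on parallel time.

There is a reason for this. Feige and Kilian [22] showed that every language in EXP has a zero-sum game with perfect recall and a polynomial-time referee, whose value is near 1 or near 0 according to membership. Applied to these exponentially large trees, a uniform polylogarithmic-time parallel approximation algorithm would give EXP = PSPACE. Unless these classes coincide, Theorem 3 cannot be obtained from polylogarithmically many gradient steps, each executable in polylogarithmic parallel time.

**III.3. Economic interpretation: decentralization.** In the process of Lemma 4, a manager needs only the activity's own coefficients and the posted prices of the commodities in which it deals. A custodian needs only the gross demand and gross supply of one commodity. Each trading relation carries $O(\varepsilon^{-2}\ell^2)$ messages, in whatever order profitable managers are allowed to move. The central tasks are to announce the parameters, give managers their turns, and recognize termination. For Theorem 1 the center also chooses the targets, and for Theorem 4 it tests for and orders the contractions.

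The error in Theorem 1 has an economic meaning. If (1) has maximum $v$ and $y^*$ is an optimal multiplier, then $\phi(x,y^*)\le v$. Together with (7) and (9), this gives

$$
-|c|\cdot(\varepsilon x+\delta u)\le c\cdot x-v\le y^*\cdot|G|(\varepsilon x+\delta u).
$$

Apart from the terms in $\delta$, the error in net output is at most the fraction $\varepsilon$ of the gross value of transactions. Gross value may greatly exceed net output when production chains are long. This is why Theorem 2 uses a tolerance of order $\varepsilon/K$, and why the circuits in Theorem 3 must first be made shallow.

We have counted operations on real numbers and have not analyzed rounding. We do not know whether $\varepsilon^{-2}$ in Theorem 1 can be replaced by $\varepsilon^{-1}$.

## Appendix. Balancing a Formula

The following fact goes back to Brent [20]. We recall the proof by tree contraction [21].

*Let $\vee$ denote either maximum throughout or minimum throughout. A formula with $s\ge2$ leaves in the binary operations $+$ and $\vee$ can be converted, in $O(s)$ operations, into an equivalent circuit in the same operations with $O(s)$ gates and depth $O(\log s)$.*

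Attach to each node a map $t\mapsto(a+t)\vee b$, applied to its value before that value is passed upward. Each of $a,b$ is either a node of the circuit constructed so far or the neutral element of its operation. Neutral elements are handled symbolically and need no gates. Initially every map is the identity. These maps are closed under composition, since

$$
\big(a+((a'+t)\vee b')\big)\vee b=\big((a+a')+t\big)\vee\big((a+b')\vee b\big).
$$

To remove a leaf, first compute the value $z$ that it passes upward. The value of its parent is then $z+t$ or $t\vee z$, where $t$ is passed up by its sibling. Delete the leaf and its parent, and put the sibling in the parent's place. Attach to it the composite of its own map, this function of $t$, and the parent's map. The value of the formula is preserved, and only a bounded number of gates is added.

In each round, number the leaves from left to right. First remove all odd-numbered leaves that are left children, and then all that are right children. Within either group, the triples consisting of leaf, parent and sibling are disjoint, because an overlap would make two odd-numbered leaves consecutive. The removals within a group are therefore independent.

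A round at least halves the number of leaves and adds a bounded amount to the depth of the circuit. After $O(\log s)$ rounds one leaf remains, and applying its map gives the output. The total number of removals is $s-1$. ∎
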